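# Look Twice to Forget? Gradients versus Samples in Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Waerebeke et al. (2025) compare unlearning with retraining for algorithms that compute one gradient on each retained sample. For retraining, this restriction costs nothing. We ask whether the same is true for unlearning, and show that it is not. In fixed dimension and up to logarithms, a second gradient on the same sample reduces the minimax cost of unlearning to its **square root** throughout their efficient regime. This requires neither the forget set nor any bound on the smoothness of the loss, and seeing entire sample losses gains nothing further. The phase diagram changes shape: the unlearning complexity ratio takes three constant levels and jumps between them. Without strong convexity, one gradient per sample never beats retraining, while two again achieve its square root. The speedup holds for all differentiable losses in the class and provably disappears if kinks are allowed.

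## 1 Introduction

Machine unlearning removes the influence of some training data from a model, and is worthwhile when it is cheaper than training again. Van Waerebeke et al. (2025) measure the saving by the *unlearning complexity ratio*: the minimax cost of unlearning divided by that of retraining. For strongly convex Lipschitz losses, with no access to the forget set, they find an inefficient regime (IR), an efficient regime (ER) and a trivial regime (TR).

Their cost is both a number of gradients and a number of samples, because each sample is used once. An unlearning algorithm, however, holds a special point, the old optimum $\theta^*$, at which it might like to examine every sample as well. This suggests a question:

*Does looking twice at a retained sample make unlearning cheaper?*

Table 1 gives the answer. There, $\bar e=e/e_0$ is the normalized target risk, $\rho=r_f/(1-r_f)$ measures the fraction $r_f$ of data to forget, and $\kappa$ is the strength of the privacy constraint.

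| Regime | One gradient per sample | Two gradients per sample | Entire sample losses |
|---|---|---|---|
| IR: $\bar e\lesssim d\rho^2\kappa^2$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| ER: $d\rho^2\kappa^2\lesssim\bar e\lesssim\sqrt d\rho\kappa$ | $\Theta(d\rho^2\kappa^2/\bar e)$ | $\widetilde\Theta_d(\rho\kappa)$ | $\Theta_d(\rho\kappa)$ |
| TR: $\bar e\gtrsim\sqrt d\rho\kappa$ | $0$ | $0$ | $0$ |

*Table 1. The unlearning complexity ratio (Corollary 1). The subscript hides factors polynomial in the dimension $d$, and the tilde hides logarithms. The boundaries hold up to universal constants.*

**Contributions.**

- We give a two-gradient algorithm whose cost in the efficient regime scales as $\rho\kappa/\bar e$. The best previous bound for this class scales as $(\rho\kappa/\bar e)^2$.
- We prove matching lower bounds in fixed dimension for algorithms that see entire sample losses. Lower bounds beyond first-order methods were left open by Van Waerebeke et al. (2025).
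- We show that both the second gradient and differentiability are necessary for the speedup.
- We obtain the same square-root law without strong convexity, where the minimizer has no useful sensitivity bound.

## 2 Related Work

**Certified Unlearning.** The guarantee we use descends from Ginart et al. (2019). For our class of losses, the best known method is "noise and fine-tune", which Van Waerebeke et al. (2025) adapt from Neel et al. (2021). Regehr et al. (2026) study statistical rates for smooth losses without restricting computation. Xie et al. (2026) study estimation from the trained model, the forget set and a retained subsample.

**Gradients at the Old Optimum.** The closest algorithm is VRU (Van Waerebeke et al., 2026). Like SVRG (Johnson and Zhang, 2013), it uses the difference $\nabla\ell(\theta,\xi)-\nabla\ell(\theta^*,\xi)$. It attains a $1/e$ rate, but it needs the forget set, and its bound is cubic in the condition number. We use the same difference. Without smoothness it need not be small, so we exploit its sign along $\theta-\theta^*$.

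**Techniques.** Our proofs draw on the following ideas.

- Random linear terms come from objective perturbation (Chaudhuri et al., 2011).
- Reducing samples to coins, so that an output depends only on expectations, is the principle of Bernoulli factories (Keane and O'Brien, 1994).
- Our optimizer and its potential function adapt the bandit Newton method of Lattimore and György (2023), which builds on Bubeck et al. (2017). Zhan et al. (2025) study such methods with vanishing noise under a growth condition.
- Our sampler uses the pseudo-marginal principle (Andrieu and Roberts, 2009).
- Our lower bounds run the alternating chain of Van Waerebeke et al. (2025) inside Assouad's method, on new instances.

## 3 Problem Setup

**Notations.** Norms are Euclidean and $x_+=\max(x,0)$. The letters $c$ and $C$ denote small and large universal positive constants.

### 3.1 Learning and Unlearning Setups

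The training distribution is $\mathcal D=r_f\mathcal D_f+(1-r_f)\mathcal D_r$, with $r_f\in(0,1)$ known. Let $\mathcal L$ and $\mathcal L_r$ be the expectations of a loss $\ell(\cdot,\xi)$ under $\mathcal D$ and $\mathcal D_r$.

**Assumption 1.** Each $\ell(\cdot,\xi)$ is differentiable, convex and $L$-Lipschitz on $\mathbb R^d$. It is $\mu$-strongly convex on the centered ball $\mathbb B$ of radius $R=L/2\mu$. The functions $\mathcal L$ and $\mathcal L_r$ have global minimizers $\theta^*,\theta_r^*\in\mathbb B$.

This is the class of Van Waerebeke et al. (2025). We have made explicit the global conditions that their analysis also uses, when it queries Gaussian points and sets $\nabla\mathcal L(\theta^*)=0$. Write $e_0=L^2/8\mu$ and $\bar e=e/e_0$.

### 3.2 Algorithms

An unlearning algorithm receives $\theta^*$ and draws independent samples from $\mathcal D_r$. It has no access to $\mathcal D_f$. We consider three access models.

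- In model $k\in\{1,2\}$, it may compute $k$ gradients on each sample. Its cost is the total number of gradients.
- In model $k=\infty$, it sees the whole function $\ell(\cdot,\xi)$. Its cost is the number of samples.

A retraining algorithm is one that ignores $\theta^*$. Van Waerebeke et al. (2025) work in model $1$.

### 3.3 Unlearning Guarantees

**Definition 1** (Van Waerebeke et al., 2025). An algorithm $\mathcal U$ satisfies $(\epsilon,\delta)$-unlearning if, for all admissible $\ell,\mathcal D_r,\mathcal D_f,\mathcal D_f'$ and all events $S$,
$$\mathbb P[\mathcal U(\mathcal D_r,\mathcal D_f)\in S]\le\exp(\epsilon)\,\mathbb P[\mathcal U(\mathcal D_r,\mathcal D_f')\in S]+\delta .$$

Throughout, $0<\delta\le\epsilon\le1/4$, and
$$\kappa=\epsilon^{-1}\sqrt{2\ln(1.25/\delta)},\qquad s=\rho/\epsilon,\qquad \bar d=d+\ln(1/\delta).$$
When $\delta\ge10^{-8}$, as in their lower bound, we have $s=\Theta(\rho\kappa)$ and $\bar d=\Theta(d)$.

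### 3.4 Minimax Computation Times

Let $T_e^{U,k}$ be the least deterministic budget with which an $(\epsilon,\delta)$-unlearning algorithm in model $k$ has expected excess risk at most $e$ for $\mathcal L_r$, on every instance $(\ell,\mathcal D_r,\mathcal D_f)$. Then $T_e^{U,\infty}\le T_e^{U,2}\le T_e^{U,1}$. Define $T_e^S$ in the same way for retraining.

## 4 Regimes of Unlearning Complexity

All proofs are in the appendices.

### 4.1 Retraining and the Trivial Regime

We use three upper bounds of Van Waerebeke et al. (2025). For $\bar e<1$,
$$T_e^S=O(1/\bar e),\qquad T_e^{U,1}=O\big(\lceil d\rho^2\kappa^2/\bar e^2\rceil\big),\qquad T_e^{U,1}=0\ \text{ if }\ \bar e\ge C\sqrt d\rho\kappa. \tag{1}$$
They follow from the Gaussian mechanism and the standard rates of stochastic subgradient descent, so they also hold without differentiability. For $\bar e\le c$, retraining costs $\Theta(1/\bar e)$ in all three models (see Appendix B).

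### 4.2 Inefficient Unlearning Regime

We first bound what any use of the samples can achieve.

**Theorem 1 (Lower bounds for arbitrary access).** *If $\bar e\le c\min\{1,\sqrt d\,s\}$, then*
$$T_e^{U,\infty}\ge c\min\Big\{\frac1{\bar e},\ \frac{ds}{\bar e},\ \frac{ds^2}{\bar e^2}\Big\}.$$
*If moreover $\bar e\le c\,ds^2$, then $T_e^{U,\infty}\ge c/\bar e$.*

The inefficient regime therefore persists. Outside it, the term $ds/\bar e$ leaves room for a quadratic improvement on (1).

### 4.3 Efficient Unlearning Regime

Our main result achieves this improvement.

**Theorem 2 (Square-root speedup).** *Let $C\bar d\rho^2\kappa^2\le\bar e<1$ and $\Lambda=\sqrt{\bar d}\,\rho\kappa/\bar e$. Then*
$$T_e^{U,2}=O\big(d^3\Lambda\log^4(2+d\Lambda)\big),\qquad T_e^{U,\infty}=O\big(d^2\Lambda\log^3(1/\delta)\big).$$

For comparison, the bound for noise and fine-tune is of order $\Lambda^2$. The proof has three steps.

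1. By convexity, $\langle\nabla\ell(\theta',\xi)-\nabla\ell(\theta^*,\xi),\theta-\theta^*\rangle\ge0$ for $\theta'$ on the segment $[\theta^*,\theta]$. For uniform $\theta'$, its mean is the height of $\mathcal L_r(\theta)$ above the tangent plane at $\theta^*$. Two gradients thus yield a coin whose bias is proportional to that height.
2. The bias depends on the forget set only through the tangent plane. The algorithm does not know this plane, but can still add noise to it. After one such perturbation, any number of flips is private.
3. Near the optimum the coin rarely shows heads, so its variance is small. An optimizer that moves only on heads has cost nearly linear in the inverse accuracy.

Neither the second gradient nor differentiability can be dispensed with.

**Theorem 3 (Necessity).** *If $\bar e\le c\min\{1,\sqrt d\,s\}$, the minimax cost of unlearning is at least $c\min\{1/\bar e,\ ds^2/\bar e^2\}$ in each of two settings:*

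1. *model $1$, under Assumption 1;*
2. *model $\infty$, if differentiability is removed from Assumption 1.*

In the second setting, noise and fine-tune is thus optimal in the efficient regime (for $\delta\ge10^{-8}$), in every dimension and among methods of every order.

Combining (1) with Theorems 1–3 gives the phase diagram.

**Corollary 1.** *For $\delta\ge10^{-8}$ and $\bar e\le c$, the ratios $T_e^{U,k}/T_e^S$ are those of Table 1. In particular, if $Cd\rho^2\kappa^2\le\bar e\le c\sqrt d\rho\kappa$, then*
$$T_e^{U,\infty}=\Theta_d\Big(\sqrt{T_e^{U,1}}\Big),\qquad T_e^{U,2}=\widetilde\Theta_d\Big(\sqrt{T_e^{U,1}}\Big).$$

### 4.4 Beyond Strong Convexity

Now remove strong convexity from Assumption 1, let $R$ be arbitrary, and redefine $\bar e=e/LR$. The algorithm may be given any minimizer $\theta^*\in\mathbb B$. For $\bar e\le c$, retraining costs $\Theta(\bar e^{-2})$ in all three models.

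**Theorem 4 (Convex losses).** *Let $\bar e\le c$.*

1. *For every $r_f>0$, $T_e^{U,1}=\Theta(\bar e^{-2})$.*
2. *If $\bar e\ge C\sqrt{\bar d}\,\rho\kappa$, both bounds of Theorem 2 hold with $\Lambda=1/\bar e$.*
3. *Always $T_e^{U,\infty}\ge c\min\{\sqrt d/\bar e,\ \bar e^{-2}\}$. If $\bar e\le c\sqrt d\,s$, then $T_e^{U,\infty}\ge c\,\bar e^{-2}$.*

### 4.5 Discussion

With one gradient per sample, the ratio decreases gradually as $e$ leaves the inefficient regime. With two, changing $e$ by a universal constant factor takes it from $\Theta(1)$ to $\widetilde\Theta_d(\rho\kappa)$, which vanishes with the forget fraction.

The role of differentiability may be surprising, since a kink can be rounded with an arbitrarily small change in the loss. Inside a rounded kink, however, the position of $\theta^*$ records which slope balances the rest of the objective. At a true kink this information is lost.

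Exact training is not needed. The proof of Theorem 2 applies, with $\rho$ doubled, to any trained model in $\mathbb B$ satisfying $\|\nabla\mathcal L(\theta^*)\|\le r_fL$.

Our bounds do not determine the exponent of $d$ inside the efficient regime. The two-gradient bound improves on (1) only when $\Lambda\gg d^3$, and its constants are large. Some restriction of this kind is necessary: for $\delta\ge10^{-8}$, Theorem 1 excludes any improvement when $\Lambda\le\sqrt d$.

## 5 Conclusion

A second look at a sample does not improve the minimax rate of learning, but it makes unlearning quadratically cheaper in fixed dimension. Further looks gain at most logarithmic and dimension factors. Determining the exact dependence on $d$ remains open.

## Appendix A. Upper Bounds

In all appendices we rescale so that $L=1$ and $R=1/2$. Then $\mu=1$ in the strongly convex case, and $\bar e=\Theta(e)$ in both cases. Write $F=\mathcal L_r$, $F^*=\min F$ and $h=\theta^*$. We prove Theorem 2 and Theorem 4(2) together.

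### A.1 Privatizing the tangent plane

Let $v=\nabla F(h)$. Since $\nabla\mathcal L(h)=0$, we have $\|v\|\le\rho$. Under strong convexity, also $\|h-\theta_r^*\|\le\rho$. Put
$$\sigma=10\rho\kappa,\qquad \chi=\sqrt d+\sqrt{2\ln(48/\delta)},\qquad b=2\sigma\chi .$$
Draw independent standard Gaussians $G_0\in\mathbb R$ and $G_1,G_2\in\mathbb R^d$, each conditioned to have norm at most $\chi$. By Gaussian concentration, the conditioning changes their joint law by at most $\delta/16$ in total variation (TV).

Set $(z,r)=(h+\sigma G_1,\,b)$ in the strongly convex case and $(z,r)=(0,1)$ in the convex case. In both cases,
$$\|z-h\|\le r,\qquad\|h-\theta_r^*\|\le r,\qquad0\le F(h)-F^*\le\rho r. \tag{2}$$
Let $\zeta=\sigma G_2$ and $\zeta_0=2\sigma rG_0$, so that $\|\zeta\|\le b$ and $|\zeta_0|\le br$. Let $\alpha=\min\{e/C_1,r\}$, where $C_1\ge2$ is a universal constant fixed below. The hypotheses on $\bar e$, with $C$ large, give $b\le1$ and $br\le\alpha$.

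Define $D(x)=F(x)-F(h)-\langle v,x-h\rangle$. With $\xi\sim\mathcal D_r$ and $S$ uniform on $[0,1]$, let
$$\widehat D(x)=\begin{cases}\langle\nabla\ell(h+S(x-h),\xi)-\nabla\ell(h,\xi),\,x-h\rangle&\text{in model }2,\\ \ell(x,\xi)-\ell(h,\xi)-\langle\nabla\ell(h,\xi),\,x-h\rangle&\text{in model }\infty.\end{cases}$$
Both versions lie in $[0,2\|x-h\|]$. Both have mean $D(x)$, because differentiability gives $\mathbb E\nabla\ell(h,\xi)=v$. Set
$$\hat p(x)=\widehat D(x)+\langle\zeta,x-z\rangle+\zeta_0+3\alpha+2(\|x-z\|-r)_+ .$$
The preceding bounds yield
$$\widehat D(x)+\alpha+(\|x-z\|-r)_+\le\hat p(x)\le6(r+\|x-z\|). \tag{3}$$

Let $\widehat P(u)=\hat p(z+ru)/6r$, and let $P(u)$ be its mean given $G_0,G_1,G_2$. Put $a=\alpha/6r\le1/6$ and $y=(h-z)/r$. Then $0\le\widehat P(u)\le1+\|u\|$. Moreover $P$ is *admissible*, meaning that it is convex and $1$-Lipschitz, and
$$a+\tfrac16(\|u\|-1)_+\le P(u)\le1+\|u\|,\qquad P(y)\le5a\ \text{ for some }\|y\|\le1. \tag{4}$$
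For $\|x-z\|\le2r$, (2) gives $F(x)-F^*\le D(x)+4\rho r\le D(x)+\alpha$. Hence, by (3),
$$F(z+ru)-F^*\le6rP(u)\qquad\text{for }\|u\|\le2. \tag{5}$$

**Lemma A.1.** *Suppose that, given $G_0,G_1,G_2$, the law of an algorithm's output is within $\delta/16$ in TV of a law determined by $(z,P)$. Then the algorithm satisfies $(\epsilon,\delta)$-unlearning.*

*Proof.* Fix $\ell$ and $\mathcal D_r$. Let $A_h(z)$ be $F(h)-F^*+\langle v,z-h\rangle$ clipped to $[-2\rho r,2\rho r]$, and let
$$Y=(Y_1,Y_2,Y_3)=\big(z,\ v-\zeta,\ A_h(z)-\zeta_0\big).$$
By (2) the clipping is inactive. The mean of $\hat p(x)$ is therefore
$$F(x)-F^*-Y_3-\langle Y_2,x-z\rangle+3\alpha+2(\|x-z\|-r)_+ ,$$
so $(z,P)$ is a function of $Y$.

We use two standard facts (Dwork and Roth, 2014). For $\epsilon'<1$, Gaussian noise with standard deviation at least $\sqrt{2\ln(1.25/\delta')}/\epsilon'$ times the sensitivity is $(\epsilon',\delta')$-private. Under adaptive composition, these parameters add.

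With unconditioned Gaussians, $Y$ is a composition of at most three such mechanisms. Their sensitivities to $\mathcal D_f$ are $2\rho$, $2\rho$ and $4\rho r$. Each has noise multiplier $5\kappa$, which suffices for $(\epsilon/3,\delta/6)$.

Post-process this $Y$ by drawing from the law in the statement, returning $0$ if $P$ is not admissible. The result is $(\epsilon,\delta/2)$-private and is within $\delta/8$ in TV of the true output. Finally, $\delta/2+(1+\exp\epsilon)\delta/8\le\delta$. ∎

### A.2 Two gradients per sample

To *flip the coin at $u$*, compute $\widehat P(u)$ on a fresh sample and declare heads with probability $\widehat P(u)/(1+\|u\|)$. This costs two gradients. Given the past, heads has probability exactly $P(u)/(1+\|u\|)$.

Set
$$q=20+2\ln\frac da,\quad\eta=\frac1{8d},\quad\lambda=\frac1{200dq^3},\quad\beta=\frac{\eta\lambda}8,\quad W=\frac1{\lambda q},\quad N=\Big\lceil\frac{2W^2}\eta\Big\rceil .$$

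> **Algorithm 1 (Tilt and flip).** Start from $(m,\Sigma)=(0,I)$. Repeat the following $T=\lceil N/4800a\rceil$ times.
>
> 1. Draw $U$ from the law proportional to $(1+\|u\|)\,\mathcal N(m,\Sigma)(du)$, and flip the coin at $U$.
> 2. On heads, put $Z=\Sigma^{-1/2}(U-m)$ and $Q=I+\beta(ZZ^\top-I)$. Update
> $$(m,\ \Sigma^{-1})\leftarrow\big(m-\eta\Sigma^{1/2}Q^{-1}Z,\ \ \Sigma^{-1/2}Q\Sigma^{-1/2}\big).$$
> 3. After every $N$-th head, reset $(m,\Sigma)$ to $(0,I)$.
>
> Choose $U$ uniformly among the $T$ query points. Return $z+rU$ if $\|U\|\le2$, and $z$ otherwise.

*Proof of Theorem 2 and Theorem 4(2).* If $\alpha=r$, return $z$. This is private, costs nothing, and has excess risk at most $2r\le e$. Otherwise $1/a=6C_1r/e=O(\Lambda)$.

In model $2$, run Algorithm 1. It uses only $z$ and the coin flips, so Lemma A.1 applies. It computes $2T=O(d^3q^4/a)$ gradients.

Its excess risk is at most $36r\,P(U)/(1+\|U\|)$. For $\|U\|\le2$ this follows from (5). For $\|U\|>2$, the ratio $P(U)/(1+\|U\|)$ is at least $1/18$ by (4), while $z$ has excess risk at most $2r$.

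The expectation of this ratio is the expected number of heads divided by $T$, which is $O(a)$ by Lemma C.2. The expected excess risk is thus $O(ra)=O(\alpha)$. This is at most $e$ when $C_1$ is large.

In model $\infty$, return $z+rU$ with $U$ from Lemma C.3. Lemma A.1 gives privacy, and (5) gives expected excess risk $O(\alpha)$. ∎

## Appendix B. Lower Bounds

The parameters of this appendix are independent of those of Appendix A. Fix $n\ge1$ and an $(\epsilon,\delta)$-unlearning algorithm that uses at most $n$ samples. Put
$$m=\Big\lfloor\frac1{4\epsilon}\Big\rfloor,\qquad\gamma=\frac1{400\sqrt{nd}},\qquad t=\min\Big\{\gamma,\frac{m\rho}8\Big\}=\Theta\Big(\min\Big\{\frac1{\sqrt{nd}},\,s\Big\}\Big).$$
Let $a=t$ in the strongly convex case and $a=1/(4\sqrt d)$ in the convex case. Then $\nu=t/a\le1$ and $\sqrt d\,a\le1/4$.

**Instances.** Let $\Psi(x)$ equal $\|x\|^2/2$ on $\mathbb B$ and $\|x\|/2-1/8$ outside it. Let $\psi(x)=\sqrt{x^2+a^2}-a$.

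A retained sample consists of independent variables $\zeta_1,\dots,\zeta_d$ with density $\cos^2(\pi x/2)$ on $[-1,1]$, and an independent label $J$ uniform on $\{1,\dots,16n\}$. Its loss is
$$\nu\Psi(x)+\frac{\langle\zeta,x\rangle}{8\sqrt d}+\sum_{j=1}^du_j(x_j).$$
With $k=\lceil d/16n\rceil$, we use four families, each indexed by $\omega\in\{\pm1\}^d$.

| Family | $u_j(x)$ | Gap $\Delta$ |
|---|---|---|
| A | $-\omega_jtx$ | $ta/2$ |
| B | $-\omega_jtx+\mathbf 1\{j\equiv J\bmod16n\}\,\psi(x-\omega_ja)/(4\sqrt k)$ | $a/(192n\sqrt k)$ |
| C | $-\omega_jtx+\gamma\psi(x-\omega_ja)$ | $\gamma a/3$ |
| D | $-\omega_j(t+\gamma)x+\gamma(\lvert x\rvert-a)_+$ | $\gamma a$ |

These losses are convex and $1$-Lipschitz, and $\nu$-strongly convex on $\mathbb B$. Only family D is non-differentiable.

In each family $F$ is minimized at $a\omega$. Indeed, $\nu\nabla\Psi(a\omega)=t\omega$, and $\mathbb Eu_j$ has subgradient $-t\omega_j$ at $a\omega_j$. The excess risk is the sum of the corresponding nonnegative Bregman divergences, and
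$$F(x)-F^*\ge\Delta\cdot\#\{j:\omega_jx_j\le0\}. \tag{6}$$
For A, this holds because the divergence of $\Psi$ is at least $\frac12\min\{\|x-a\omega\|^2,1/16\}$ and $da^2\le1/16$. For B and C, it follows from $\psi(a)\ge a/3$. For D, the divergence of $u_j$ is $\gamma[(|x|-a)_+-\omega_jx+a]$.

**Lemma B.1.** *In each of the families A, B and D, some instance has expected excess risk at least $d\Delta/8$. The same holds in family C for algorithms of model $1$.*

*Proof.* Call $h$ *valid* for $F$ if $\|h\|\le1/4$ and $F$ has a subgradient $v$ at $h$ with $\|v\|\le\rho/4$. Such an $h$ is the unique minimizer of $\mathcal L$ when $\mathcal D_f$ is a point mass with loss $\Psi(x)-\langle h+v/\rho,x\rangle$. This loss satisfies Assumption 1. Instance $\omega$ is given the trained model $h=a\omega$.

We bound the change in the output law, in TV, under three moves.

*Move 1: change $h$ between two valid points, keeping the retained losses.* By Definition 1, this costs at most $1-\exp(-\epsilon)+\delta\le2\epsilon$.

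*Move 2: add to $u_j$ a linear function of slope at most $g$ in absolute value, keeping $h$.* This amounts to shifting $\zeta_j$ by at most $\vartheta=8\sqrt d\,g$. The square root of the density of $\zeta_j$ has a derivative of squared $L^2$ norm $\pi^2/4$. So one sample has Hellinger affinity at least $1-\pi^2\vartheta^2/8$, and $n$ samples have affinity at least $1-n\pi^2\vartheta^2/8$. The cost is at most $\pi\vartheta\sqrt n/2\le13\sqrt{nd}\,g$.

In model $1$, the same bound holds for adding any differentiable $g$-Lipschitz function. Given the past and the query, each answer is again shifted by at most $\vartheta$ in $\zeta_j$, and uniform lower bounds on conditional affinities multiply.

*Move 3: in family B, delete the $\psi$ term from $u_j$, keeping $h$.* Each sample is affected with probability $1/16n$, so the cost is at most $1/16$.

Fix $j$ and all signs other than $\omega_j$. We connect the instances $\omega_j=-1$ and $\omega_j=+1$.

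First simplify both ends. In B and C, delete the $\psi$ term of $u_j$. In D, reduce the coefficient $t+\gamma$ to $t$ and keep the kinks. Each end costs at most $\max\{1/16,13/400\}=1/16$, and $h$ remains a minimizer of $F$.

The two instances now have $u_j(x)=-\beta x$, plus the common kinks in D, with $(\beta,h_j)=\pm(t,a)$. Let $\beta_i=-t+2ti/m$, and for $0\le i<m$ follow the path
$$(\beta_i,\ \beta_i/\nu)\ \to\ (\beta_{i+1},\ \beta_i/\nu)\ \to\ (\beta_{i+1},\ \beta_{i+1}/\nu).$$
Throughout, $F$ has a subgradient at $h$ that is supported on coordinate $j$ and has norm at most $2t/m\le\rho/4$. So every $h$ on the path is valid, and the total cost is at most
$$2\epsilon m+26\sqrt{nd}\,t+\tfrac18\le\tfrac34 .$$
For uniform $\omega$, the output $X$ therefore satisfies $\mathbb P(\omega_jX_j\le0)\ge1/8$. Sum over $j$ and apply (6). ∎

Up to constants, the lower bounds $d\Delta/8$ on the risk are as follows.

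| Family | Strongly convex | Convex |
|---|---|---|
| A | $\min\{ds^2,\ 1/n\}$ | $\min\{\sqrt d\,s,\ 1/\sqrt n\}$ |
| B | $t\min\{d/n,\ \sqrt{d/n}\}$ | $\min\{\sqrt d/n,\ 1/\sqrt n\}$ |
| C, D | $\min\{s\sqrt{d/n},\ 1/n\}$ | $1/\sqrt n$ |

*Proof of Theorem 1.* Use A if $s\ge1/\sqrt{nd}$, and B otherwise. The worst-case risk is $\Omega(\min\{1/n,\ ds/n,\ s\sqrt{d/n}\})$. The hypothesis on $\bar e$ rules out budgets $0$ and $1$, and solving for $n$ gives the first claim. Family A gives the second. ∎

*Proof of Theorem 3.* Argue in the same way with families C and D. ∎

*Proof of Theorem 4(1) and 4(3).* Use the last column: family C for (1), and families B and A for (3). Stochastic gradient descent gives the upper bound in (1). ∎

A retraining algorithm satisfies Definition 1 for every $r_f$. Family A with $r_f=1/2$ therefore also gives the retraining lower bounds quoted in Section 4.

## Appendix C. Useful Lemmas

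We return to the notation of Appendix A. Since $q\ge20$, we have $\exp(q/2)\ge q^3$, and so
$$\exp(q)\ge20000\,dq^3/a. \tag{7}$$

**Lemma C.1.** *Let $Z\sim\mathcal N(0,I)$. Let $f\ge0$ be convex and Lipschitz, with $\mathbb Ef(Z)=1$ and $8\|f(Z)\|_2\le\exp(q)$. Put*
$$g=\mathbb E[f(Z)Z],\qquad H=\mathbb E[f(Z)(ZZ^\top-I)],\qquad\Xi=\|Z\|^2-d.$$
*Then $H\succeq0$ and $\mathbb E[f(Z)\Xi^2]\le384dq^2$. Moreover, for $\|w\|\le W$,*
$$\langle g,w\rangle+\tfrac\lambda{16}w^\top Hw\le f(w)-1+\operatorname{tr}H+\tfrac1{16}.$$

*Proof.* We bound $\mathbb Ef(Z+\lambda w)$ from both sides.

*Lower bound.* For a unit vector $u$, let $G(t)=\mathbb Ef(Z+tu)$. This is the convolution of the standard normal density $\varphi$ with the convex function $\bar f(x)=\mathbb E[f(Z)\mid\langle u,Z\rangle=x]$. Hence
$$K(t):=\exp(t^2/2)\,G''(t)=\int\exp(tx)\,\varphi(x)\,\bar f''(dx)$$
is nonnegative and log-convex. Since $K(0)=u^\top Hu$, this shows $H\succeq0$.

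For $X\sim\mathcal N(0,1)$, Cauchy–Schwarz gives
$$K(-1)=\mathbb E\big[\bar f(X)(X^2+2X)\exp(-X)\big]\le\sqrt{7\exp(2)}\,\|f(Z)\|_2\le\exp(q).$$
Log-convexity gives $K(0)^{1+t}\le K(t)K(-1)^t$ for $t\ge0$. So if $K(0)\ge\exp(-q)$, then $K(t)\ge\exp(-2)K(0)$ on $[0,1/q]$. In every case, $G''(t)\ge(u^\top Hu-\exp(-q))/8$ on this interval.

Take $u$ along $w$. Since $\lambda\|w\|\le1/q$, Taylor's formula yields
$$\mathbb Ef(Z+\lambda w)\ge1+\lambda\langle g,w\rangle+\tfrac{\lambda^2}{16}w^\top Hw-\exp(-q). \tag{8}$$

*Upper bound.* The chi-squared bound $\mathbb E\exp(t\Xi)\le\exp(2dt^2)$ for $|t|\le1/4$ gives $\mathbb E\exp(|\Xi|/4\sqrt d)\le4$. By Cauchy–Schwarz, $\mathbb E[f(Z)\exp(|\Xi|/8\sqrt d)]\le\exp(q)$.

Let $\Gamma=8\sqrt d\,q$. Jensen's inequality under the probability density $f$ gives $\mathbb E[f(Z)\exp(|\Xi|/\Gamma)]\le3$. In particular, $\mathbb E[f(Z)\Xi^2]\le6\Gamma^2=384dq^2$.

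The density of $Z/(1-\lambda)$ with respect to that of $Z$ is at most $\exp(\lambda\Xi)$. Also, $\exp(tx)\le1+tx+t^2\exp|x|$ for $|t|\le1$. Taking $t=\lambda\Gamma$, we get
$$\mathbb Ef\big(Z/(1-\lambda)\big)\le1+\lambda\operatorname{tr}H+3\lambda^2\Gamma^2 .$$
By convexity, $f(Z+\lambda w)\le\lambda f(w)+(1-\lambda)f(Z/(1-\lambda))$. Therefore
$$\mathbb Ef(Z+\lambda w)\le1+\lambda\big(f(w)-1+\operatorname{tr}H+3\lambda\Gamma^2\big).$$
Compare with (8) and divide by $\lambda$. By (7), the error is $3\lambda\Gamma^2+\exp(-q)/\lambda\le0.048+0.01<1/16$. ∎

**Lemma C.2.** *If $P$ is admissible, the expected number of heads in Algorithm 1 is at most $240N=O(aT)$.*

*Proof.* A *cycle* consists of $N$ heads, starting from $(0,I)$. We first study one complete cycle, indexing its steps by heads.

*Step 1: the law of a head.* In state $(m,\Sigma)$, let $X\sim\mathcal N(m,\Sigma)$, $\bar P=\mathbb EP(X)$ and $f(\cdot)=P(m+\Sigma^{1/2}\cdot)/\bar P$. Each flip shows heads with probability $\bar P/\mathbb E(1+\|X\|)\le\bar P$. The vector $Z$ of the next head has density $f$ with respect to $\mathcal N(0,I)$, and is independent of the waiting time.

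By (4), $\frac a2(1+\|u\|)\le P(u)\le1+\|u\|$. The Gaussian Poincaré inequality and projection on a top eigenvector give $\operatorname{Var}\|X\|\le\|\Sigma\|_{\rm op}\le\frac\pi2(\mathbb E\|X\|)^2$. So $f$ has second moment at most $12/a^2$ under $\mathcal N(0,I)$, and Lemma C.1 applies by (7).

*Step 2: a potential.* Let $w=\Sigma^{-1/2}(y-m)$, and use primes for the next state. The update gives
$$\|w'\|^2=w^\top Qw+2\eta\langle w,Z\rangle+\eta^2Z^\top Q^{-1}Z .$$
We have $Q\succeq I/2$ and $\mathbb E\|Z\|^2=d+\operatorname{tr}H$. If $\|w\|\le W$, Lemma C.1 yields
$$\mathbb E\|w'\|^2-\|w\|^2\le2\eta\big(f(w)-\tfrac{13}{16}+2\operatorname{tr}H\big).$$
Next, $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $\|ZZ^\top-I\|_F^2\le2\Xi^2+3d^2$. Hence
$$\mathbb E\ln\det Q\ge\beta\operatorname{tr}H-800\beta^2d^2q^2 .$$
Let $\Phi=\|w\|^2-\frac{32}\lambda\ln\det\Sigma^{-1}$. Since $32\beta/\lambda=4\eta$, the trace terms cancel in its drift. The last error term contributes $\eta/4q$. Thus
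$$\mathbb E\Phi'-\Phi\le2\eta\big(f(w)-\tfrac34\big).$$

Call a step *good* if $\bar P\le10a$. By (4), $f(w)=P(y)/\bar P$ is always at most $5$, and is at most $1/2$ unless the step is good. So, while $\|w\|\le W$,
$$\mathbb E\Phi'-\Phi\le10\eta\,\mathbf 1\{\text{good}\}-\eta/2. \tag{9}$$

*Step 3: the determinant.* Let $V=\operatorname{tr}\Sigma^{-1}$. Gaussian integration by parts gives
$$\operatorname{tr}(\Sigma^{-1}H)=\mathbb E\langle\Sigma^{-1}(X-m),\nabla P(X)\rangle/\bar P\le\sqrt V/a .$$
Since $\mathbb EV'=V+\beta\operatorname{tr}(\Sigma^{-1}H)$, it follows that $\mathbb E\sqrt{V'}\le\sqrt V+\beta/2a$.

Let $\tau$ be the first step at which $\|w\|>W$, or $N$ if there is none earlier. As $N\beta\le75dq$, (7) gives $\mathbb E\sqrt{V_\tau}\le\sqrt d+38dq/a\le\exp(q)$. From $\det\Sigma^{-1}\le V^d$ and Jensen's inequality,
$$\mathbb E\ln\det\Sigma_\tau^{-1}\le2dq .$$

*Step 4: many steps are good.* Let $N_g$ count the good steps of the cycle. Summing (9) up to $\tau$, with $\Phi_0\le1$, gives
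$$\mathbb E\big[\|w_\tau\|^2+\eta\tau/2\big]\le1+64dq/\lambda+10\eta\,\mathbb EN_g\le W^2/2+10\eta\,\mathbb EN_g .$$
By the definitions of $\tau$ and $N$, the quantity in brackets is always at least $W^2$. Hence $\mathbb EN_g\ge W^2/20\eta\ge N/60$. Since $N_g\le N$, we get $\mathbb P(N_g\ge N/120)\ge1/120$.

*Step 5: cycles are long.* Given the states, the waiting times are independent. Each good step lasts more than $1/20a$ flips with probability at least $1/2$. So, with conditional probability at least $1/2$, at least half of the good steps last that long.

A cycle therefore takes at least $T=\lceil N/4800a\rceil$ flips with probability at least $1/240$. Cycles are independent, so the expected number of cycles begun during $T$ flips is at most $240$. Each contains at most $N$ heads. ∎

**Lemma C.3.** *From $y$ and $O(d^2\log^3(1/\delta)/a)$ independent copies of the function $\widehat P$, one can produce a point $U$ in the unit ball with $\mathbb EP(U)\le180a$. Its law is within $\delta/16$ in TV of a law determined by $P$.*

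*Proof.* Let $k=\lceil\log_2(144/\delta)\rceil$, $M=200k^2d$ and $n=\lceil Md/a\rceil$. A *batch* of $n$ copies defines
$$w(u)=\prod_{i\le n}\big(1-\widehat P_i(u)/M\big),\qquad I=\int_{\|u\|\le1}w(u)\,du .$$
Draw a pilot batch, with integral $I_0$. Then draw up to $16k$ batches, accepting each with probability $\min\{1,I/4I_0\}$. At the first acceptance, return $U$ with density $w/I$. If no batch is accepted, return $y$.

*The target law.* We have $\mathbb Ew=\exp(-V)$, where $V=-n\ln(1-P/M)$ is convex. Also $V\ge nP/M\ge dP/a$ and $V(y)\le20d$. Let $\pi\propto\exp(-V)$ on the unit ball, and put $t=1/50d$. Contracting the ball towards $y$ by the factor $1-t$ and using convexity gives
$$\mathbb E_\pi\exp(tV)\le\exp(tV(y))\,(1-t)^{-d}\le2. \tag{10}$$
By Jensen's inequality, $\mathbb E_\pi P\le35a$.

*Moments of a batch.* For $j=\pm k$ and $0\le x\le2/M$, Taylor's formula gives $(1-x)^j\le1-jx+k^2x^2$ and $|\ln(1-x)+x|\le x^2$. Since $0\le\widehat P\le2$ on the unit ball,
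$$\mathbb E\big(w(u)/\mathbb Ew(u)\big)^j\le\exp\big(4nk^2P(u)/M^2\big)\le\exp(tV(u)).$$
The ratio $B=I/\mathbb EI$ is the $\pi$-average of $w/\mathbb Ew$. Jensen's inequality and (10) give $\mathbb EB^{\pm k}\le2$. The same holds for the pilot ratio $B_0=I_0/\mathbb EI$.

*Total variation.* Except with probability $4\cdot2^{-k}$, we have $B_0\in[1/2,2]$. Condition on such a value.

An accepted batch is reweighted proportionally to $\min\{B,4B_0\}$. Reweighting by $B$ instead would give exactly $U\sim\pi$. The two laws differ in TV by at most $\mathbb E[B\mathbf 1\{B>2\}]\le4\cdot2^{-k}$.

Each trial succeeds with probability at least $1/16$, so all trials fail with probability at most $2^{-k}$. The total error is at most $9\cdot2^{-k}\le\delta/16$.

*Expected value.* Given any $B_0$, an accepted output has density at most $\pi/\mathbb E[\min\{B,4B_0\}\mid B_0]$. Since $\mathbb P(B\ge1/2)\ge1/2$, this is at most $(4+1/(2B_0))\,\pi$. As $\mathbb EB_0^{-1}\le2$, we conclude that
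$$\mathbb EP(U)\le5\,\mathbb E_\pi P+P(y)\le180a .\qquad∎$$
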